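# Removing Infeasible Local Minima from Exact Quadratic Penalties Can Require Linearly Many Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a quadratic penalty *exact* if it is nonnegative on the unit box and a binary point extends to a zero of the penalty precisely when it is feasible. Huang et al. (2026) gave three conditions that keep the local minimizers of a penalized objective binary and feasible. For several problems they met these conditions without adding variables to the standard formulation. We show that this is impossible in general.

We construct totally unimodular systems in $n$ binary variables, for arbitrarily large $n$, that have an exact quadratic penalty with no auxiliary variables. Yet every exact quadratic penalty with at most $cn$ auxiliary variables fails the local repairability condition, where $c>0$ is a small absolute constant. For each such penalty, some $\pm1$ linear objective has an infeasible local minimizer at every penalty weight. The bound allows arbitrary real coefficients and continuous auxiliary variables.

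The linear order is optimal. Given one feasible point and an exact integer quadratic penalty in the original variables, $4n+1$ auxiliary variables suffice to meet all three conditions.

## 1 Introduction

A constrained binary program becomes a quadratic unconstrained binary optimization (QUBO) problem once its constraints are replaced by a quadratic penalty. A global solver needs only an exact penalty with a large weight. A gradient method on the box relaxation needs more, because it can stop at any local minimizer.

Huang et al. (2026) identified sufficient conditions for this second task. The penalty should have no squares of the decision variables, have integer coefficients, and be *locally repairable*: a descent direction should exist above every infeasible binary point. They verified these conditions for open-pit mining, set packing, knapsack with $0$–$1$ coefficients, and assignment. In each case the successful penalty uses the same variables as the standard one.

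**Central question.** *If a constraint system already has an exact quadratic penalty, how many variables must be added to obtain one that is exact and locally repairable?* The examples above suggest that a better choice of terms might always be enough. We show that the worst-case answer is linear in the number of original variables.

**Why a small counterexample is insufficient.** Suppose that one small block of constraints has no repairable penalty, and take many disjoint copies. It does not follow that each copy needs its own auxiliary variables. A continuous variable can store a linear encoding of all the copies, and a few variables might select a copy and repair it. The penalty may also couple different copies, with coefficients on arbitrarily many scales. A lower bound must exclude all such sharing.

**Our approach.** The proof has three ingredients:

- a fixed block in which any affine force field that holds all feasible points in place also holds an infeasible point in place;
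- a structure theorem showing that, with $k$ auxiliary variables, exactness limits the effective coupling between blocks to rank $O(k)$;
- a set-disjointness argument showing that a coupling of low rank cannot always detect an infeasible block.

**Implications.** The framework of Huang et al. cannot be extended to all totally unimodular systems while keeping penalties exact and using $o(n)$ auxiliary variables. The obstruction needs no complexity assumption. Our instances are solved by linear programming, and the origin is feasible.

Our contributions are the following.

- **Linear lower bound.** For a totally unimodular family, exactness needs no auxiliary variables, while exactness together with local repairability needs $\Omega(n)$ (Theorems 2.7 and 3.2).
- **Structure of exact penalties.** For these product systems, eliminating the auxiliary variables on a suitable face of their box leaves a Hessian that is block diagonal up to rank $O(k)$ (Theorem 2.6).
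- **Matching construction.** Given a feasible point, any exact integer penalty in the $n$ original variables can be replaced by an exact, locally repairable one with $4n+1$ auxiliary variables (Theorem 3.3).

### 1.1 Related studies

The closest work is Huang et al. (2026). Their negative results concern particular formulas, such as the parent penalty for open-pit mining. Zaborniak and Stege (2023) study penalty thresholds that remove invalid local minima from fixed encodings. Dobrynin et al. (2024) examine experimentally the barriers created by quadratization. Our bound applies to every exact quadratic penalty for a given feasible set.

Lower bounds on auxiliary variables are known for quadratization (Anthony et al., 2017) and for penalties encoding comparators and permutations (Friedl et al., 2026). They measure the cost of obtaining the correct minimum values, and that cost is zero for our instances. We know of no earlier linear lower bound on the additional cost of removing infeasible local minima.

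Several tools come from earlier work.

- The midpoint argument for our block is the hiding-set idea of Jeroslow (1975) and Kaibel and Weltge (2015).
- The rank bound uses decoupling (Costello et al., 2006) and the subspace estimate of Odlyzko (1988). It also uses the separability of a quadratic summed over two opposite points, as do Friedl et al. (2026). Its conclusion resembles inverse Littlewood–Offord theorems (Kwan and Sauermann, 2020).
- The rectangle lemma adapts median splitting for dominance problems (Bentley, 1980; Impagliazzo et al., 2014). We apply it to disjointness under a product measure, following Babai et al. (1986).
- The upper bound combines the linearization of Glover (1975) with homogenization as in Balas (1979).

## 2 Main Theory: The Cost of Local Repairability

### 2.1 Problem Setting

We study objectives

$$
\hat f(x,y)=w^\top x+\gamma V(x,y),\qquad (x,y)\in[0,1]^n\times[0,1]^k,
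$$

where $V$ is a real polynomial of degree at most two, $\gamma>0$, and all entries of $w$ are nonzero. The vector $x$ is the *core*, and $y$ holds the $k$ *auxiliary variables*.

**Definition 2.1 (Exact penalty).** The polynomial $V$ is an *exact penalty* for $F\subseteq\{0,1\}^n$ if $V\ge0$ on $[0,1]^{n+k}$ and, for binary $x$,

$$
\min_{y\in[0,1]^k}V(x,y)=0\iff x\in F.
$$

If $V$ has no terms $x_i^2$, it is enough to check nonnegativity at binary $x$. All penalties in the main text of Huang et al. are exact. The over-corrected knapsack penalty in their appendix is not, since it changes the values of feasible points.

Let $T(z)$ be the tangent cone of the box at $z$. A point $z$ is *box-stationary* for $V$ if $\langle\nabla V(z),d\rangle\ge0$ for all $d\in T(z)$.

**Definition 2.2 (Conditions of Huang et al.).**

- **(C1)** $V$ contains no term $x_i^2$.
- **(C2)** $V$ has integer coefficients.
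- **(C3)** There are $\delta>0$ and a bounded set $\mathcal D$ such that every point $z$ of the box with an infeasible binary core has a direction $d\in\mathcal D\cap T(z)$ with $\langle\nabla V(z),d\rangle\le-\delta$.

Condition (C3) is local repairability. One box-stationary point with an infeasible binary core refutes it.

Our instances repeat a single block of two-sided constraints. We write $e_t$ for the $t$-th unit vector.

**Definition 2.3 (Trapping matrix).** Let $M$ be an integer matrix with $s$ columns, and put

$$
F_0=\{a\in\{0,1\}^s:\ \mathbf 0\le Ma\le\mathbf 1\}.
$$

Given affine functions $g_1,\dots,g_s$ on $\mathbb R^s$, call $a\in\{0,1\}^s$ *stable* if $(2a_i-1)g_i(a)\le0$ for all $i$. The matrix $M$ is *trapping* if the following hold.

- **(H1)** The affine hull of $F_0$ is $\mathbb R^s$.
- **(H2)** Whenever affine functions make all of $F_0$ stable, there are a row $t$ and vectors $\beta,d,d'$ with $M\beta=0$ and $Md=Md'=e_t$ such that $\beta$, $\beta+d$, $\beta+d'$ and $h=\beta+d+d'$ are binary, and $h$ is stable.

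In (H2), the first three points are feasible. The fourth is infeasible because $Mh=2e_t$.

For the rest of this section, fix a trapping matrix $M$. Put $n=sm$ and $F=F_0^m$, and write $x=(x^1,\dots,x^m)$ in blocks. Let $V$ be an exact penalty for $F$. Until Theorem 2.7, assume $1\le k\le n$. Constants in $O(\cdot)$ depend only on $M$.

We measure subsets of $F$ by the product probability measure $\mu=\mu_0^{\otimes m}$, where

$$
\mu_0(a)\propto 7^{-\|Ma\|_1}\quad(a\in F_0),\qquad \pi:=\min_{a\in F_0}\mu_0(a)\in(0,\tfrac12].
$$

### 2.2 Eliminating the Auxiliary Variables

On a large part of $F$, an optimal choice of $y$ depends affinely on $x$.

**Lemma 2.4 (Affine selection).** *There are a set $Z\subseteq F$ with $\mu(Z)\ge3^{-k}$, a set $\Phi\subseteq[k]$, and an affine map $Y:\mathbb R^n\to\mathbb R^k$ such that:*

1. *for $l\notin\Phi$, the function $Y_l$ is identically $0$ or identically $1$;*
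2. *for $l\in\Phi$, we have $\partial_{y_l}V(x,Y(x))=0$ for all $x\in\mathbb R^n$;*
3. *for $x\in Z$, we have $V(x,Y(x))=0$, and $0<Y_l(x)<1$ for all $l\in\Phi$.*

Define the *reduced penalty* $W(x)=V(x,Y(x))$, and let $A$ be its Hessian. By the chain rule and parts 1 and 2,

$$
\nabla W(x)=\nabla_xV(x,Y(x)).\tag{1}
$$

Every zero of $V$ in the box is a global minimizer, so

$$
(2x_i-1)\,\partial_iW(x)\le0\qquad(x\in Z,\ i\in[n]).\tag{2}
$$

The function $W$ can be negative where $Y(x)$ leaves the box. We therefore need to control the signs of many affine functions at once.

### 2.3 Rectangles of Constant Sign

Signs take values in $\{-,0,+\}$. The *rank* of a family of affine functions is the dimension spanned by their linear parts. A *rectangle* in $\mathcal U\times\mathcal V$ is a product of two subsets.

**Lemma 2.5 (Rectangle lemma).** *Let $\mathcal U,\mathcal V$ be finite subsets of Euclidean spaces, and let $\nu$ be a product probability measure on $\mathcal U\times\mathcal V$ with full support. Consider at most $N$ affine functions of $(u,v)$, of rank at most $r$, where $N,r\ge1$. For every nonempty $S\subseteq\mathcal U\times\mathcal V$, there is a rectangle $R$ on which each function has constant sign and*

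$$
\nu(S\cap R)\ge\nu(S)^4\,2^{-560\sqrt{rN}}.
$$

The dependence on $\sqrt{rN}$ makes the lemma useful even when there are more functions than variables.

### 2.4 Low-Rank Coupling Between Blocks

The reduced penalty vanishes on a set of measure at least $3^{-k}$. Together with the nonnegativity of $V$, this restricts how different blocks interact.

**Theorem 2.6 (Low-rank coupling).** *The Hessian of $W$ has the form $A=D+L$, where $D$ is block diagonal with $s\times s$ blocks and $\operatorname{rank}L=O(k)$.*

### 2.5 A Linear Lower Bound

By Theorem 2.6, each block sees the others only through $O(k)$ linear measurements. Fix the signs of all derivatives that these measurements can produce. Condition (H2) then supplies a stable infeasible value in most blocks. Lemma 2.5 lets us insert some of these values without changing any of the signs.

**Theorem 2.7 (Lower bound for trapping matrices).** *For every trapping matrix $M$, there is $c>0$ with the following property. Let $n=sm\ge1/c$, and let $V$ be an exact penalty for $F_0^m$ with $k\le cn$ auxiliary variables. Then $V$ has a box-stationary point $(x^\star,y^\star)$ whose core is binary and infeasible. For $w=\mathbf 1-2x^\star$, this point is a local minimizer of $\hat f$ for every $\gamma>0$.*

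Neither (C1) nor (C2) is assumed.

**Remark 2.8 (Discrete local search).** If $V$ has no squared terms at all, the proof gives $\Phi=\emptyset$. The point $(x^\star,y^\star)$ is then binary, and no single bit flip improves $\hat f$. Thus the bound also applies to one-flip local search on ordinary QUBOs.

## 3 Examples

### 3.1 A Totally Unimodular System

Fix a connected cubic bipartite graph $\Gamma$ of girth at least $60$. Cubic graphs of arbitrarily large girth exist (Erdős and Sachs, 1963), and a component of the bipartite double cover of such a graph has the required properties.

Orient all edges from one side of $\Gamma$ to the other. Fix a spanning tree, and call the remaining edges *chords*. The matrix $M$ has one column per edge and one row per chord. Row $t$ is the signed incidence vector of the fundamental cycle of $t$, with entry $+1$ at $t$. This matrix is totally unimodular (Schrijver, 1986, Chapter 19).

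The block $F_0$ thus consists of the binary edge labelings whose alternating sum around each fundamental cycle is $0$ or $1$.

**Proposition 3.1.** *The matrix $M$ is trapping.*

The reason is a count. There are fewer than three variables per constraint, so some violation of the form $Mh=2e_t$ can destabilize at most five variables. Large girth lets us produce this violation while keeping those five stable.

The system has an immediate exact penalty. Start from

$$
\sum_{j=1}^m\sum_t (Mx^j)_t\big((Mx^j)_t-1\big),
$$

and replace each $x_i^2$ by $x_i$. For an integer $b$, the product $b(b-1)$ is nonnegative and vanishes only at $0$ and $1$. The resulting multilinear polynomial is therefore exact. Block-diagonal sums preserve total unimodularity, so Theorem 2.7 gives our main separation.

**Theorem 3.2 (Exactness versus repairability).** *There are absolute constants $s$ and $c>0$ such that, for every sufficiently large multiple $n$ of $s$, some totally unimodular system in $n$ binary variables has the following properties.*

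1. *The origin is feasible, and there is an exact penalty satisfying (C1) and (C2) with no auxiliary variables.*
2. *Every exact penalty $V$ with at most $cn$ auxiliary variables violates (C3). Moreover, for some $w\in\{\pm1\}^n$ depending on $V$, one point with an infeasible binary core is a local minimizer of $\hat f$ for every $\gamma>0$.*

### 3.2 A Matching Construction

Let $G$ be an exact integer penalty for $F\subseteq\{0,1\}^n$ with no auxiliary variables, and suppose that a feasible point is given. After replacing $x_i^2$ by $x_i$ and complementing variables, we may assume that $G$ is multilinear and $\mathbf 0\in F$. Write

$$
G(x)=\sum_i x_iG_i(x),\qquad G_i(x)=b_i+\sum_{j>i}Q_{ij}x_j.
$$

Let $B$ be the least positive integer with $|b_i|+\sum_{j>i}|Q_{ij}|\le B$ for all $i$.

Introduce $y=(\sigma,z,z',p,p')\in[0,1]^{4n+1}$, where $\sigma$ is a scalar. Let $\rho(y)$ be the vector of homogeneous linear residuals

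$$
\begin{aligned}
&z_i+z_i'-\sigma &&(i\in[n]),\\
&2B(p_i-p_i')-b_i\sigma-\textstyle\sum_{j>i}Q_{ij}z_j-B(z_i-z_i') &&(i\in[n]),\\
&2\textstyle\sum_ip_i-\sum_iz_i.
\end{aligned}\tag{3}
$$

Put $\Lambda=12Bn^2$, $C=2(n+1)\Lambda$, and $\kappa(x,y)=\sum_i\big(x_iz_i'+(1-x_i)z_i\big)$. Define

$$
V(x,y)=4\Lambda C^2\,\|\rho(y)\|_2^2+C\,\kappa(x,y)+(1-\sigma)\sum_ix_i.\tag{4}
$$

Above an infeasible binary core, shrinking $y$ lowers the penalty until $y$ is small. The last term then pushes $x$ toward the feasible origin.

**Theorem 3.3 (Linear upper bound).** *The penalty (4) is exact for $F$ and satisfies (C1)–(C3). Its coefficients are bounded by a polynomial in $n$ and $B$. If $w$ has nonzero entries and $\gamma>2\|w\|_\infty$, every local minimizer of $\hat f$ has a binary feasible core.*

## 4 Conclusion

For feasible sets with an exact integer quadratic penalty in their $n$ original variables, adding local repairability while keeping exactness costs $\Theta(n)$ auxiliary variables in the worst case. The lower bound already holds for totally unimodular constraints, whatever the density or coefficient size of the penalty.

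The result is asymptotic. Our block has more than $2^{30}$ variables, and we have not optimized $c$. The proof does not cover inexact penalties, or penalties that need to work for only one objective. Condition (H1) also excludes equality constraints, so we leave open the corresponding question for assignment problems with forbidden pairs.

## Impact Statement

This work is theoretical. It concerns the worst-case size of formulations and does not predict how often a solver encounters infeasible local minima on practical instances.

## Appendix

Appendices A–D prove the results of Section 2 in order. Appendix E verifies the totally unimodular block, and Appendix F proves the upper bound.

## A Proof of Lemma 2.4

For each $x\in F$, choose $y\in[0,1]^k$ with $V(x,y)=0$ and with as few fractional coordinates as possible. Let $\Phi$ be the set of these coordinates. Since $y$ minimizes $V(x,\cdot)$, the gradient in $y_\Phi$ vanishes and the Hessian in $y_\Phi$ is positive semidefinite.

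This Hessian is invertible. Otherwise $V$ would be constant along a kernel direction, and following that direction to the boundary would give a zero with fewer fractional coordinates. In particular, $\Phi=\emptyset$ if $V$ has no terms $y_l^2$.

With the other coordinates of $y$ fixed, the equations $\nabla_{y_\Phi}V=0$ therefore determine $y_\Phi$ as an affine function of $x\in\mathbb R^n$. This function depends only on the face of $[0,1]^k$ whose relative interior contains $y$. There are $3^k$ faces. Choose the face that receives the most $\mu$-mass, and let $Z$ be the set of points assigned to it. ∎

## B Proof of Lemma 2.5

A family of $N$ affine functions of rank at most $r$ has at most $\sum_{i\le r}2^i\binom Ni$ sign vectors. This is the usual count of faces of a hyperplane arrangement, given by the recurrence $f(N,r)\le f(N-1,r)+2f(N-1,r-1)$. The sum is at most $3^N$ when $N\le r$, and at most $(2eN/r)^r$ otherwise. Since $\log_2(2et)\le3\sqrt t$ for $t\ge1$,

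$$
\#\{\text{sign vectors}\}\le2^{3\sqrt{rN}}.\tag{5}
$$

Write the given functions as $a_i(u)-b_i(v)$. For a nonempty rectangle, put

$$
\Psi(R)=\nu(S\cap R)\,/\,\nu(R)^{3/4}.
$$

We start with the whole space, where $\Psi=\nu(S)$, and shrink it in rounds. Suppose that $N'\ge1$ functions remain to be treated on the current rectangle.

**Step 1: Split at medians.** Pass to a subrectangle $R$ that maximizes $\Psi$. For each remaining $i$, choose $\theta_i$ such that, conditionally on $R$,

$$
\Pr(a_i<\theta_i)+\Pr(b_i<\theta_i)\le1,\qquad \Pr(a_i>\theta_i)+\Pr(b_i>\theta_i)\le1.
$$

A median of the average of the two distributions has this property.

Each of the subrectangles $\{a_i<\theta_i,\ b_i<\theta_i\}$ and $\{a_i>\theta_i,\ b_i>\theta_i\}$ has measure at most $\nu(R)/4$. By maximality, each contains at most a $4^{-3/4}$ fraction of the mass of $S\cap R$. Call $i$ *settled* at the points of $R$ outside both. Since $2\cdot4^{-3/4}<3/4$, each $i$ is settled on at least a quarter of the mass of $S\cap R$.

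By averaging, at least an eighth of this mass lies at points where at least $N'/8$ indices are settled.

**Step 2: Fix the signs.** Partition $R$ by the sign vectors of $(a_i-\theta_i)_i$ and $(b_i-\theta_i)_i$. By (5), this gives at most $2^{6\sqrt{rN'}}$ rectangles. On each of them the set of settled indices is fixed, and $a_i-b_i$ has constant sign for every settled $i$.

Hence some part $R'$ leaves at most $7N'/8$ functions untreated and satisfies

$$
\Psi(R')\ge2^{-3-6\sqrt{rN'}}\,\Psi(R)\ge2^{-9\sqrt{rN'}}\,\Psi(R).
$$

**Step 3: Sum the losses.** The total loss in the exponent is at most $9\sqrt{rN}/(1-\sqrt{7/8})<140\sqrt{rN}$. The final rectangle therefore satisfies

$$
\nu(S\cap R)^{1/4}\ge\Psi(R)\ge\nu(S)\,2^{-140\sqrt{rN}}.\qquad∎
$$

## C Proof of Theorem 2.6

We first record a subspace estimate. If $H\subseteq(\mathbb R^s)^q$ is an affine subspace of codimension $t$, then

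$$
\mu_0^{\otimes q}(H)\le(1-\pi)^{t/s}.\tag{6}
$$

To see this, choose $t$ defining equations whose last nonzero coordinates are distinct. These coordinates lie in at least $t/s$ blocks. Keep one equation for each such block, and reveal the blocks in order. Each retained equation confines its last block to a hyperplane, which by (H1) has probability at most $1-\pi$. The same argument gives the bound $2^{-t}$ for uniform sign vectors.

Now partition the blocks into two nonempty sets $P$ and $Q$, and write $x=(u,v)$ accordingly. Steps 1–3 show that $\operatorname{rank}A_{PQ}=O(k)$.

**Step 1: Sample opposite points.** Draw $a,b\in F_0^P$ and $v\in F_0^Q$ with independent $\mu_0$-distributed blocks. Independently, draw a uniform $\varepsilon\in\{\pm1\}^P$. Put

$$
\bar u=\frac{a+b}2,\qquad \delta_j=\frac{a^j-b^j}2,\qquad \delta(\varepsilon)=(\varepsilon_j\delta_j)_{j\in P}.
$$

The points $\bar u\pm\delta(\varepsilon)$ arise by exchanging blocks of $a$ and $b$, so they are again independent samples from $\mu_0^{\otimes P}$.

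For fixed $a,b$, let $S$ be the set of pairs $(\varepsilon,v)$ for which both points $(\bar u\pm\delta(\varepsilon),v)$ lie in $Z$. Let $\nu$ be the law of $(\varepsilon,v)$, and put $\tau(a,b)=\nu(S)$. By Cauchy–Schwarz,

$$
\mathbb E\,\tau(a,b)\ge\mu(Z)^2\ge9^{-k}.\tag{7}
$$

**Step 2: Find a rectangle of zeros.** Fix $a,b$ with $\tau>0$. Apply Lemma 2.5, with $N=r=4k$, to the functions

$$
Y_l(\bar u\pm\delta(\varepsilon),v),\qquad 1-Y_l(\bar u\pm\delta(\varepsilon),v)\qquad(l\in\Phi).
$$

We obtain a rectangle $R$ with $\nu(S\cap R)\ge\tau^42^{-2240k}$. These functions are positive on $S$, and $R$ meets $S$, so they are positive on $R$. Thus $Y$ stays in its box, and

$$
W(\bar u\pm\delta(\varepsilon),v)\ge0\qquad\text{on }R.\tag{8}
$$

Let $\mathcal E$ and $\mathcal B$ be the two projections of $S\cap R$. The function

$$
\Theta(\varepsilon,v):=W(\bar u+\delta(\varepsilon),v)+W(\bar u-\delta(\varepsilon),v)=2W(\bar u,v)+\delta(\varepsilon)^\top A_{PP}\,\delta(\varepsilon)
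$$

is a function of $v$ plus a function of $\varepsilon$.

Take any $\varepsilon\in\mathcal E$ and $v\in\mathcal B$, and choose $v',\varepsilon'$ with $(\varepsilon,v'),(\varepsilon',v)\in S\cap R$. Then

$$
\Theta(\varepsilon,v)+\Theta(\varepsilon',v')=\Theta(\varepsilon,v')+\Theta(\varepsilon',v)=0.
$$

By (8), both values $W(\bar u\pm\delta(\varepsilon),v)$ vanish. Subtracting them gives $\delta(\varepsilon)^\top\nabla_uW(\bar u,v)=0$.

Let $\Delta$ be the matrix with rows $\delta_j^\top A_{jQ}$, for $j\in P$. Comparing two values of $v$ yields

$$
\varepsilon^\top\Delta\,(v-v')=0\qquad(\varepsilon\in\mathcal E,\ v,v'\in\mathcal B).
$$

Hence $\operatorname{rank}\Delta\le t_1+t_2$, where $t_1$ is the codimension of the span of $\mathcal E$ and $t_2$ is the codimension of the affine hull of $\mathcal B$. By (6) and its version for signs,

$$
\tau^42^{-2240k}\le\nu(\mathcal E\times\mathcal B)\le2^{-t_1}(1-\pi)^{t_2/s}\le(1-\pi)^{\operatorname{rank}\Delta/s}.
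$$

With $\lambda=(1-\pi)^{1/(4s)}<1$, we conclude that for all $a,b$,

$$
\tau(a,b)\le2^{560k}\lambda^{\operatorname{rank}\Delta}.\tag{9}
$$

**Step 3: Average over the samples.** Let $r_0=\operatorname{rank}A_{PQ}$, and order the blocks of $P$. At least $r_0/s$ of them contain a row of $A_{PQ}$ outside the span of all rows in earlier blocks.

For such a block $j$, the vectors $\delta\in\mathbb R^s$ with $\delta^\top A_{jQ}$ in that span form a fixed proper subspace. By (H1), and by conditioning on $b^j$, the vector $\delta_j$ avoids this subspace with probability at least $\pi$. These events are independent, and each one that occurs adds one to the rank of $\Delta$. Combining (7) and (9),

$$
9^{-k}\le2^{560k}\big(1-\pi(1-\lambda)\big)^{r_0/s}.
$$

Thus $r_0=O(k)$.

**Step 4: Combine the partitions.** Choose a largest invertible submatrix $A_{II'}$ such that no block meets both $I$ and $I'$. Its order $r_1$ is $O(k)$ by Step 3. Put

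$$
L_0=A_{[n],I'}\,A_{II'}^{-1}\,A_{I,[n]},
$$

with $L_0=0$ if $r_1=0$.

Suppose that $i$ and $i'$ lie in distinct blocks, neither of which meets $I\cup I'$. Adding row $i$ and column $i'$ gives a singular matrix by maximality. Its Schur complement vanishes, so $A_{ii'}=(L_0)_{ii'}$.

Outside the diagonal blocks, the nonzero entries of $A-L_0$ are therefore covered by $2sr_1$ rows and $2sr_1$ columns. Let $D$ be the block-diagonal part of $A-L_0$. Then $L=A-D$ has rank at most $(4s+1)r_1=O(k)$. ∎

## D Proof of Theorem 2.7

We take $c\le1$. Since $cn\ge1$, we may add an unused variable if $k=0$, so that $1\le k\le cn$.

**Step 1: Fix all relevant signs.** By Theorem 2.6, $\nabla W(x)=\theta+Dx+Lx$ for a constant vector $\theta$. Let $D_j$ be the $j$-th diagonal block of $D$. For a coordinate $i$ in block $j$ and a possible value $a\in\{0,1\}^s$ of that block, define

$$
\ell_{i,a}(x)=\theta_i+(D_ja)_i+(Lx)_i.
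$$

Thus $\partial_iW(x)=\ell_{i,x^j}(x)$ for binary $x$.

Let $\mathcal L$ consist of:

- all the functions $\ell_{i,a}$;
- the functions $Y_l$ and $1-Y_l$ for $l\in\Phi$;
- the functions $\partial_{y_l}V(x,Y(x))$ for $l\notin\Phi$.

This family has at most $N=2^sn+2k=O(n)$ members, and rank at most $r=\operatorname{rank}L+2k=O(k)$.

Choose the sign vector of $\mathcal L$ that has the most mass in $Z$. Let $\mathcal K\subseteq\mathbb R^n$ be the set of all points with this sign vector, and put $Z'=Z\cap\mathcal K$. By (5),

$$
\mu(Z')\ge3^{-k}\,2^{-3\sqrt{rN}}.\tag{10}
$$

**Step 2: Find stable infeasible block values.** Fix $x^\circ\in Z'$. In block $j$, define stability using the affine functions $g_i(a)=\ell_{i,a}(x^\circ)$. Signs are constant on $\mathcal K$, so (2) shows that every block of every point of $Z'$ is stable.

Call block $j$ *full* if every $a\in F_0$ occurs as $x^j$ for some $x\in Z'$. In a full block all of $F_0$ is stable. Condition (H2) then gives $\beta_j,d_j,d_j'$ such that $h_j=\beta_j+d_j+d_j'$ is stable and infeasible.

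**Step 3: Insert such values without leaving $\mathcal K$.** We claim that, if $c$ is small enough, $\mathcal K$ contains a binary point outside $F$ whose blocks are all stable. Suppose that it does not.

Draw $x\sim\mu$. Let $J$ be the set of full blocks with $x^j\in\{\beta_j,\ \beta_j+d_j,\ \beta_j+d_j'\}$. These three values are distinct, because $d_j,d'_j\ne0$ and $h_j$ is binary. Condition on $J$ and on the values of all blocks outside $J$.

For $u,v\in\{0,1\}^J$, let $x(u,v)$ have these fixed blocks outside $J$, and

$$
x(u,v)^j=\beta_j+u_jd_j+v_jd_j'\qquad(j\in J).
$$

This point is feasible exactly when $u$ and $v$ have disjoint supports.

Let $\nu$ make all bits of $u$ and $v$ independent with mean $1/8$. The values $(0,0),(1,0),(0,1)$ of $(u_j,v_j)$ have probabilities in the ratio $7:1:1$. The corresponding block values have the same ratio under $\mu_0$. So the conditional law of $x$ is that of $x(u,v)$ under $\nu$, conditioned on disjointness. Disjointness has probability $(63/64)^{|J|}$.

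Let $S=\{(u,v):x(u,v)\in Z'\}$, and suppose that $S$ is nonempty. Then every $x(u,v)$ has only stable blocks: those outside $J$ agree with a point of $Z'$, and those in $J$ are covered by Step 2. Apply Lemma 2.5 to the functions $\ell(x(u,v))$, for $\ell\in\mathcal L$. The resulting rectangle $R$ meets $S$, so $x(u,v)\in\mathcal K$ throughout $R$.

By our supposition, $R$ contains only disjoint pairs. Since $R$ is a rectangle, for each $j\in J$ either $u_j$ or $v_j$ vanishes throughout $R$. Hence

$$
\nu(S)^4\,2^{-560\sqrt{rN}}\le\nu(R)\le(7/8)^{|J|}.
$$

The conditional probability of $Z'$ is therefore at most

$$
2^{140\sqrt{rN}}\Big(\tfrac{64}{63}\big(\tfrac78\big)^{1/4}\Big)^{|J|}\le2^{140\sqrt{rN}}\,0.99^{|J|}.
$$

This bound also holds when $S$ is empty.

Each full block belongs to $J$ independently, with probability at least $\pi$. If at least $m/2$ blocks are full, averaging gives

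$$
\mu(Z')\le2^{140\sqrt{rN}}\,(1-\pi/100)^{m/2}.\tag{11}
$$

Otherwise, more than $m/2$ blocks each omit a value of $F_0$. Then $\mu(Z')\le(1-\pi)^{m/2}$, and (11) holds again.

Together, (10) and (11) give $n/s=m=O(k+\sqrt{rN})=O(\sqrt{kn})$. This contradicts $k\le cn$ when $c$ is small enough in terms of $M$. Let $x^\star$ be a point as in the claim, and put $y^\star=Y(x^\star)$ and $y^\circ=Y(x^\circ)$.

**Step 4: Stationarity.** Since $x^\star\in\mathcal K$, the points $y^\star$ and $y^\circ$ lie in the relative interior of the same face of $[0,1]^k$. The gradients $\nabla_yV(x^\star,y^\star)$ and $\nabla_yV(x^\circ,y^\circ)$ also have the same sign vector. As $(x^\circ,y^\circ)$ is a global minimizer, the first-order conditions in $y$ hold at $(x^\star,y^\star)$.

For a core coordinate $i$ in block $j$, equation (1), stability, and $x^\star\in\mathcal K$ give

$$
(2x_i^\star-1)\,\partial_{x_i}V(x^\star,y^\star)=(2x_i^\star-1)\,\ell_{i,(x^\star)^j}(x^\star)\le0.\tag{12}
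$$

Thus $(x^\star,y^\star)$ is box-stationary for $V$.

**Step 5: Local minimality.** We use the following characterization (Majthay, 1971; Contesse, 1980). A first-order stationary point of a quadratic on a polyhedron is a local minimizer if and only if the Hessian form is nonnegative on all tangent directions orthogonal to the gradient.

For a box, these are the tangent directions that vanish in every coordinate with a nonzero partial derivative. By Step 4, this cone is the same for $V(x^\star,\cdot)$ at $y^\star$ as for $V(x^\circ,\cdot)$ at $y^\circ$. The Hessians are also the same. Hence $y^\star$ is a local minimizer of $V(x^\star,\cdot)$.

For $w=\mathbf 1-2x^\star$, we have $w^\top(x-x^\star)=\|x-x^\star\|_1$ on the box. By (12) and Taylor expansion, there is a constant $C_V$ such that

$$
\hat f(x,y)-\hat f(x^\star,y)\ge\|x-x^\star\|_1\Big(1-\gamma C_V\big(\|x-x^\star\|_1+\|y-y^\star\|_1\big)\Big).
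$$

For each $\gamma>0$, it follows that $\hat f(x,y)\ge\hat f(x^\star,y)\ge\hat f(x^\star,y^\star)$ near $(x^\star,y^\star)$. ∎

## E Proof of Proposition 3.1

Let $\Gamma$ have $q$ vertices. It has $s=3q/2$ edges and $q/2+1$ chords. For a function $p$ on the vertices, let $(\partial p)_i$ be its value at the tail of edge $i$ minus its value at the head. The kernel of $M$ consists of the vectors $\partial p$. A chord $t$ indexes both a row and a column, and $Me_t=e_t$.

**Step 1: Condition (H1).** The set $F_0$ contains $0$ and the unit vectors of all chords. It also contains the incidence vector of the three edges at any vertex $v$, since this vector is $\pm\partial\mathbf 1_{\{v\}}$. These incidence vectors span $\ker M$. Together with the chord vectors, they span $\mathbb R^s$.

**Step 2: An extension property.** *Any binary values prescribed on at most $30$ edges extend to some $\beta\in\{0,1\}^s$ with $M\beta=0$.*

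We seek an integer function $p$ with $l_i\le(\partial p)_i\le u_i$. Here $(l_i,u_i)=(0,1)$ on free edges, and both bounds equal the prescribed value on the other edges. By the negative-cycle criterion for difference constraints, such a $p$ exists if every cycle, traversed in either direction, satisfies

$$
\sum_{i\text{ forward}}u_i-\sum_{i\text{ backward}}l_i\ge0.
$$

Forward and backward edges alternate, so with no prescriptions the left side is at least $30$. Each prescription lowers it by at most one. We can therefore take $\beta=\partial p$.

**Step 3: A chord with few guards.** Suppose that $g_1,\dots,g_s$ make all of $F_0$ stable. For an edge $i$ and $b\in\{0,1\}$, say that $(i,b)$ *guards* the chord $t$ if some binary $h$ satisfies

$$
Mh=2e_t,\qquad h_i=b,\qquad(2b-1)g_i(h)>0.
$$

A pair $(i,b)$ guards at most one chord. Indeed, if it guarded $t\ne t'$, the midpoint of the two witnesses would lie in

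$$
\{a\in[0,1]^s:\ Ma=e_t+e_{t'},\ a_i=b\}.
$$

By total unimodularity, the vertices of this polytope are binary, so they belong to $F_0$. The affine function $(2b-1)g_i$ would be nonpositive at every vertex and positive at the midpoint, which is impossible.

There are $2s=3q<6(q/2+1)$ pairs. Hence some chord $t$ has at most five guards. Let $I$ be the set of edges appearing in them.

**Step 4: Moves that avoid the guards.** Let $X$ and $X'$ be the vertex sets of the components containing the tail and the head of $t$, in the spanning subgraph with edge set $I\setminus\{t\}$. These sets are disjoint, and $t$ is the only edge joining them. Otherwise $\Gamma$ would have a cycle of length at most seven. Also $|X|+|X'|\le7$.

Put

$$
d=e_t-\partial\mathbf 1_X,\qquad d'=e_t+\partial\mathbf 1_{X'}.
$$

Then $Md=Md'=e_t$ and $d_t=d_t'=0$. The nonzero entries of $d$ are $\pm1$, on the edges other than $t$ with exactly one end in $X$. The same holds for $d'$ and $X'$. The two supports are thus disjoint, avoid $I$, and contain at most $21$ edges in total.

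**Step 5: Choose the base point.** Prescribe $\beta_i=0$ where $d_i+d_i'=1$, and $\beta_i=1$ where $d_i+d_i'=-1$. For each $i\in I$, prescribe $\beta_i\in\{0,1\}$ so that

$$
(2\beta_i-1)\langle\nabla g_i,\ d+d'\rangle\le0.
$$

At most $26$ values are prescribed, so Step 2 extends them to a binary $\beta$ with $M\beta=0$. The points $\beta+d$, $\beta+d'$ and $h=\beta+d+d'$ are binary, and $Mh=2e_t$.

For $i\notin I$, the pair $(i,h_i)$ does not guard $t$, so $(2h_i-1)g_i(h)\le0$. For $i\in I$, we have $h_i=\beta_i$. Since $\beta\in F_0$ is stable,

$$
(2h_i-1)g_i(h)=(2\beta_i-1)g_i(\beta)+(2\beta_i-1)\langle\nabla g_i,\ d+d'\rangle\le0.
$$

Thus $h$ is stable, which proves (H2). ∎

## F Proof of Theorem 3.3

Each of the three terms in (4) is nonnegative on the box. Conditions (C1) and (C2), and the bound on the coefficients, follow from the formula. Write $|x|=\sum_ix_i$.

**Step 1: Feasible cores have zeros.** For $x\in F$, take $\sigma=1$, $z=x$ and $z'=\mathbf 1-x$. Let $p_i$ and $p_i'$ be the positive and negative parts of

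$$
\frac{G_i(x)+B(2x_i-1)}{2B}.
$$

This number lies in $[0,1]$ if $x_i=1$, and in $[-1,0]$ if $x_i=0$. Hence $2B\sum_ip_i=G(x)+B|x|=B|x|$. All residuals in (3) vanish, and $V(x,y)=0$.

**Step 2: An error bound at infeasible cores.** Let $x\notin F$ be binary, so that $G(x)\ge1$ and $x\ne\mathbf 0$. For $y$ in the box, put $\xi=\|\rho(y)\|_2+\kappa(x,y)$. We claim that

$$
\|y\|_\infty\le\Lambda\xi.\tag{13}
$$

The first line of (3) and the definition of $\kappa$ give $|z_i-\sigma x_i|\le\xi$ for all $i$. They also give $z_i'\le\xi$ when $x_i=1$. For such $i$, the second line of (3) yields

$$
2Bp_i\ge\sigma\big(G_i(x)+B\big)-4B\xi.
$$

Sum these inequalities and use the third line of (3):

$$
\sigma\big(G(x)+B|x|\big)-4Bn\xi\ \le\ 2B\sum_ip_i\ \le\ B\sigma|x|+B(n+1)\xi.
$$

Since $G(x)\ge1$, we get $\sigma\le6Bn\xi$. The first, third and second lines of (3) then give, in turn,

$$
z_i,z_i'\le7Bn\xi,\qquad p_i\le4Bn^2\xi,\qquad p_i'\le p_i+7Bn\xi+\xi\le12Bn^2\xi.
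$$

This proves (13). If $V(x,y)=0$, then $\xi=0$ and so $y=0$. But $V(x,0)=|x|>0$. Thus $V$ is exact.

**Step 3: Repair directions.** Keep $x$ binary and infeasible. Put $t=\|y\|_\infty$ and $\delta=1/(4C)$.

If $t<\delta$, choose $i$ with $x_i=1$. Then

$$
\partial_{x_i}V=C(z_i'-z_i)+1-\sigma\ge\tfrac12.
$$

The tangent direction $(-e_i,0)$ has derivative at most $-1/2$.

If $t\ge\delta$, use the tangent direction $(0,-y)$. Its derivative is

$$
-8\Lambda C^2\|\rho(y)\|_2^2-C\kappa(x,y)+\sigma|x|.
$$

By (13), either $\kappa\ge t/(2\Lambda)$ or $\|\rho\|_2\ge t/(2\Lambda)$. In the first case $C\kappa\ge(n+1)t$. In the second case

$$
8\Lambda C^2\|\rho\|_2^2\ge2C^2\delta t/\Lambda=(n+1)t.
$$

Since $\sigma|x|\le nt$, the derivative is at most $-t\le-\delta$. Thus (C3) holds with margin $\delta$.

**Step 4: Local minimizers.** Under (C1) and (C2), every local minimizer has a binary core once $\gamma>\|w\|_\infty$ (Huang et al., 2026, Theorem 2.5). At an infeasible binary core, the direction from Step 3 has $\hat f$-derivative at most $\|w\|_\infty-\gamma/2$ in the first case, and at most $-\gamma\delta$ in the second. Both are negative when $\gamma>2\|w\|_\infty$, so no such point is a local minimizer. ∎
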